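\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Hcal}{\mathcal H}
\newcommand{\Ycal}{\mathcal Y}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Ical}{\mathcal I}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newcommand{\Span}{\operatorname{span}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{One Landmark per Eigenfunction:\\ The Limit of the Optimal Spectral Alignment on the Sphere}
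\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how closely $s$ optimally placed translates of a Gaussian kernel of bandwidth $\ell$ can reproduce its leading $s$-dimensional eigenspace on $\Sph^d$, as $s$ tends to infinity along the spectral gaps. The error is Schreiber's spectral alignment $F$, the sum of the squared sines of the principal angles. Dimension two is critical: for fixed $\ell$ the optimal value tends to $0$ on the circle, to infinity for $d\ge3$, and to \emph{exactly} $\ell^{-2}$ on $\Sph^2$. We prove three results. (i) A lower bound holds for every landmark set on every sphere, and it is asymptotically sharp on the circle. (ii) Volume sampling is asymptotically within a factor of two of this bound for narrow kernels, but for a fixed kernel on $\Sph^2$ its expected error diverges like $s^{1/4}$. (iii) On $\Sph^2$ the bound is attained asymptotically by landmarks built from the crossings of $\sqrt s$ nearly great circles. These sets perform as tight spherical designs would, although such designs do not exist, and their mesh ratio tends to infinity.
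\end{abstract}

\tableofcontents

\section{Introduction}

A Nystr\"om approximation replaces the leading eigenfunctions of a kernel by kernel translates centered at a set $Z$ of landmarks. Schreiber \cite{Schreiber} measures the success of this replacement by the \emph{spectral alignment} $F(Z)=\sum_j\sin^2\theta_j$, where the $\theta_j$ are the principal angles between the span of the translates and the leading $s$-dimensional eigenspace. Fewer than $s$ landmarks must miss a direction entirely. The most economical choice is therefore exactly $s$ landmarks, and we write $F_*$ for the infimum of $F$ in that case.

What happens to $F_*$ as $s$ grows? The spectral gaps of a Gaussian kernel widen in relative terms, which should shrink each angle, but there are more angles to add up. The tables of \cite{Schreiber} suggest that the outcome depends on the space. At bandwidth $\ell=0.8$ the best values found on the circle are $0.644$, $0.435$, $0.334$, $0.273$ for $s=3,5,7,9$, while on the sphere they are $1.214$, $1.360$, $1.451$ for $s=4,9,16$. Our main result (Theorem~\ref{thm:main}) is that on $\Sph^2$, with $s=(M+1)^2$,
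\[
\lim_{M\to\infty}F_*=\ell^{-2}.
\]
For $\ell=0.8$ this limit is $1.5625$.

We start with a lower bound that holds on every $\Sph^d$ (Section~\ref{sec:lower}). A function that vanishes at the landmarks still vanishes there after multiplication by a polynomial. This ties each harmonic just above the spectral cut to one just below it, and the two cannot both be well aligned. The resulting bound matches equispaced points on the circle, and it forces $F_*\to\infty$ for $d\ge3$.

We then evaluate $F$ under volume sampling, which gives the best general upper bound we know of (Section~\ref{sec:vs}). For narrow kernels this determines $F_*$ up to a factor of two. For a fixed kernel on $\Sph^2$ it does not even show that $F_*$ is bounded.

Finally, we close this gap with a construction (Section~\ref{sec:sphere}). We take $M+1$ nearly great circles whose axes are arranged in rings, and use their crossing points together with one more point on each circle. Each ring aliases a block of harmonics of degree $M+1$ almost isometrically onto a block of degree $M$, just as equispaced points do with a single frequency on the circle. These landmarks leave a large cap empty, so even spacing is not necessary for asymptotically optimal alignment.

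\section{Background and Related Work}

Wang and Zhang \cite{WangZhang} proposed choosing sampling points by the operator-norm distance between the span of the translates and the leading eigenspace. Related subspace criteria, with oversampling, are studied in \cite{HNT}. For the functional $F$, Schreiber \cite[\S4]{Schreiber} computes its value at equispaced points of the circle, and proves an upper bound in terms of the least singular value of the eigenfunction sampling matrix. That bound is best for tight spherical $2M$-designs, where it equals $\sum_{i>s}\lambda_i/\lambda_s$. On $\Sph^2$ this quantity tends to $\ell^{-2}$, but tight $2M$-designs do not exist there for $M\ge2$ \cite{DGS,BD}. Theorem~\ref{thm:main} shows that this value is nevertheless reached in the limit and cannot be improved.

The closest general result is due to Belhadji, Bardenet and Chainais \cite{BBC}, who compute the expected interpolation error of each eigenfunction under continuous volume sampling. We use their formula in Section~\ref{sec:vs}. The $n$-width lower bounds with which they compare apply to all subspaces of a given dimension, so they cannot give a positive lower bound for $F$.

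Our construction draws on two earlier ideas. Interpolation at the vertices of a hyperplane arrangement goes back to Chung and Yao \cite{ChungYao}, and related factorization arguments give unisolvent sets on parallel circles of the sphere \cite{CFX}. Polynomials whose zeros are equispaced on parallels, and the comparison of their potential with the uniform one, are central to the work of Beltr\'an, Etayo, Marzo and Ortega-Cerd\`a \cite{BEMO} on condition numbers. We use such rings for the axes of our circles, with different sizes.

\subsection{Setting and conventions}

Fix $d\ge1$, let $\mu$ be the uniform probability measure on $\Sph^d$, and write $\|\cdot\|$ for the norm of $L^2(\mu)$. Let $K(x,y)=\exp(-|x-y|^2/2\ell^2)$, put $\alpha=\ell^{-2}$, and let $\Hcal$ be the reproducing kernel Hilbert space of $K$. We use complex scalars, which does not change any principal angle. Let $\Ycal_k$ be the space of spherical harmonics of degree $k$, of dimension $D_k\sim2k^{d-1}/(d-1)!$, and let $\Pcal_k=\Ycal_0\oplus\dots\oplus\Ycal_k$. By the Funk--Hecke formula, the eigenvalue $\beta_k$ of $K$ on $\Ycal_k$ is proportional to the Bessel function $I_{k+(d-1)/2}(\alpha)$, and
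\[
\Big\|\sum_kY_k\Big\|_\Hcal^2=\sum_k\|Y_k\|^2/\beta_k\qquad(Y_k\in\Ycal_k).
\]
We write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues with multiplicity and $\psi_i$ for $\Hcal$-orthonormal eigenfunctions.

Throughout, $s=\dim\Pcal_M$, so the leading eigenspace is $\Pcal_M$. Its projector in $\Hcal$ is $Q_s$. For a set $Z$ of $s$ points, $\Pi_Z$ is the projector onto $U_Z=\Span\{K(\cdot,z):z\in Z\}$, and
\[
F(Z)=s-\tr(\Pi_ZQ_s)=\sum_{i\le s}\dist_\Hcal(\psi_i,U_Z)^2,\qquad F_*=\inf_{|Z|=s}F(Z).
\]
The bandwidth may depend on $M$. All asymptotic statements refer to the regime
\begin{equation}\label{eq:regime}
M\to\infty,\qquad \ell=O(1),\qquad \ell M\to\infty,
\end{equation}
in which the kernel is wide compared with the mean landmark spacing. The letters $c,C$ denote positive constants independent of $M$.

Put $r_k=\beta_{k+1}/\beta_k$ and $r=r_M$. Amos's bounds for ratios of Bessel functions \cite{Amos} read
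\begin{equation}\label{eq:amos}
\arsinh\frac{k+(d-1)/2}{\alpha}\ \le\ \log\frac1{r_k}\ \le\ \arsinh\frac{k+(d+1)/2}{\alpha}.
\end{equation}
In particular $r_{k+1}\le r_k\le1$, and $r\sim\alpha/2M$ when $\alpha=o(M)$.

\begin{lemma}[Eigenvalues near the cut]\label{lem:cut}
Fix $\varepsilon\in(0,1)$, and let $J$ be the number of integers $j\ge0$ with $r^{2j}\ge\varepsilon$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item We have $r\ge c/M$, $r^M\to0$ and $J=o(M)$.
\item Every product of $p\le2J$ ratios $r_k$ with $|k-M|\le3J$ equals $(1+o(1))r^p$, uniformly.
\item For $M\ge5$ we have $\beta_M/\beta_{M-j}\le r^{j/3}$. For $k\ge M$ we have $\beta_{k+j}/\beta_k\le r^j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u=\log(1/r)$. By \eqref{eq:regime} and \eqref{eq:amos}, $u\le\log(CM)$ and $Mu\ge c\min(M,\ell^2M^2)\to\infty$. Since $J=O(1+1/u)$, this gives (a). Concavity of $\arsinh$ gives $\log(1/r_k)=u(1+O(J/M))$ for $|k-M|\le3J$, and $J^2u/M\to0$, which is (b). Concavity also gives $\log(1/r_k)\ge ku/(M+1)$ for $k\le M$. Summing this, and using monotonicity of $r_k$, proves (c).
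\end{proof}

\subsection{The Vanishing Space and the Interpolation Operator}

The orthogonal complement of $U_Z$ is the vanishing space $\Ical_Z=\{f\in\Hcal:f|_Z=0\}$. Suppose that $Z$ is unisolvent for $\Pcal_M$, and let $\Lcal$ be the operator of interpolation at $Z$ by elements of $\Pcal_M$. Then $\Ical_Z=\{g-\Lcal g:g\in\Pcal_M^\perp\}$ is a graph, so the tangents of the principal angles are the singular values of $\Lcal:\Pcal_M^\perp\to\Pcal_M$ in the norm of $\Hcal$. This is the tangent form of \cite[\S4.2]{Schreiber}, and it gives
\begin{equation}\label{eq:tangent}
F(Z)\le\sum_{i>s}\|\Lcal\psi_i\|_\Hcal^2,\qquad \|\Pi_Z-Q_s\|_{\rm op}\le\big\|\Lcal|_{\Pcal_M^\perp}\big\|_{\Hcal\to\Hcal}.
\end{equation}

\section{The Lower Bound}\label{sec:lower}

The bound is expressed through the function
\[
\Theta(r)=\sum_{j\ge0}\frac{r^{2j+1}}{1+r^{2j+1}},
\]
whose $j$-th term accounts for the pair of degrees $M-j$ and $M+1+j$. It satisfies $\Theta(r)\sim r$ as $r\to0$ and $\Theta(r)\sim\log2/(2\log(1/r))$ as $r\to1$. To connect the two degrees we need to know how much a multiplication can increase the norm of $\Hcal$.

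\begin{lemma}[Linear multipliers]\label{lem:mult}
If $w$ is a linear form with $|w|\le1$ on $\Sph^d$, then $\|wf\|_\Hcal\le r_k^{-1/2}\|f\|_\Hcal$ for all $f\in\Pcal_k$.
\end{lemma}
\begin{proof}
In $L^2(\mu)$, multiplication by $w$ is a contraction whose only nonzero blocks map $\Ycal_j$ to $\Ycal_{j\pm1}$. The bipartite graph of these blocks is a union of paths. Any change of signs of the blocks can therefore be produced by changing the signs of block rows and columns, and so preserves the norm. By convexity, multiplying the blocks by numbers in $[-1,1]$ again gives a contraction. Passing to the norm of $\Hcal$ multiplies the blocks by $\sqrt{\beta_j/\beta_{j\pm1}}$, which is at most $r_k^{-1/2}$ for $j\le k$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
On $\Sph^d$, in the regime \eqref{eq:regime},
\[
\boxed{\ F_*\ \ge\ (1-o(1))\,D_M\,\Theta(r).\ }
\]
In particular, $F_*\ge(1-o(1))\,\ell^{-2}M^{d-2}/(d-1)!$ whenever $\ell^2M\to\infty$.
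\end{theorem}
\begin{proof}
Fix $\varepsilon$ and $J$ as in Lemma~\ref{lem:cut}. All estimates below are uniform in $Z$. Let $\Ical'=\Ical_Z\cap\Pcal_{M+J}$, and let $\Pi'$ project onto the orthogonal complement of $\Ical'$ in $\Pcal_{M+J}$. Then $\tr\Pi'\le s$, while $\tr(Q_s\Pi')\ge s-F(Z)$ because $\Ical'\subset\Ical_Z$. Subtracting,
\begin{equation}\label{eq:count}
\sum_{s<i\le\dim\Pcal_{M+J}}\dist_\Hcal(\psi_i,\Ical')^2\le F(Z).
\end{equation}

Fix $j<J$ and put $k=M-j$, $k'=M+1+j$, $p=2j+1$ and $R=r^p$. For orthonormal vectors $e_1,e_2$ let $w(x)=(e_1+\ii e_2)\cdot x$, and let $v_k=w^k/\|w^k\|_\Hcal\in\Ycal_k$. Let $T$ be multiplication by $\bar w^p$ on $\Pcal_{M+J}$. It maps $\Ical'$ into $\Ical_Z$, and its norm in $\Hcal$ is at most $(1+o(1))R^{-1/2}$ by Lemmas~\ref{lem:cut} and~\ref{lem:mult}. Since $w^pw^k=w^{k'}$ is again a harmonic,
\[
\langle Tg,v_k\rangle_\Hcal=\varkappa\,\langle g,v_{k'}\rangle_\Hcal,\qquad \varkappa=\sqrt{\beta_{k'}/\beta_k}\;\|w^{k'}\|/\|w^k\| .
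\]
Under the probability measure proportional to $|w|^{2k}d\mu$, the variable $1-|w|^2$ has the beta distribution with parameters $(d-1)/2$ and $k+1$ (it vanishes if $d=1$). Hence $\|(1-|w|^{2p})w^k\|\le C(p/M)\|w^k\|$. It follows that $\varkappa=(1+o(1))R^{1/2}$. As $Tv_{k'}$ has degree at most $k'+p$, it also follows that $Tv_{k'}=\varkappa v_k+e$ with $e\perp v_k$ and $\|e\|_\Hcal\le C(p/M)R^{-1/2}$.

Let $\theta$ be the angle between $v_k$ and $U_Z$, and $\theta'$ the angle between $v_{k'}$ and $\Ical'$. We claim that
\begin{equation}\label{eq:pair}
\sin^2\theta+\sin^2\theta'\ge(1-o(1))\frac{2R}{1+R}.
\end{equation}
This is clear if either angle is $\pi/2$. Otherwise $\Ical'$ contains $v_{k'}+g$ with $g\perp v_{k'}$ and $\|g\|_\Hcal=\tan\theta'$. Then $\Ical_Z$ contains $\varkappa v_k+(e+Tg)$, and $e+Tg\perp v_k$. Therefore $\tan\theta\,\|e+Tg\|_\Hcal\ge\varkappa$, which gives
\[
\tan\theta\,\big(\tan\theta'+Cp/M\big)\ge(1-o(1))R .
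\]
If $x,y>0$ and $xy=R\le1$, then
\[
\frac{x^2}{1+x^2}+\frac{y^2}{1+y^2}=1-\frac{1-R^2}{1+R^2+x^2+y^2}\ge\frac{2R}{1+R}.
\]
The function $x/\sqrt{1+x^2}$ is increasing and $1$-Lipschitz, so \eqref{eq:pair} follows once $p/M=o(\sqrt R)$. Here $R\ge\varepsilon r$. If $r\ge1/2$ we use $p=o(M)$, and if $r<1/2$ we use $p=O(1)$ and $r\ge c/M$.

Now average \eqref{eq:pair} over $(e_1,e_2)$. By Schur's lemma for $O(d+1)$, the means of $\sin^2\theta$ and $\sin^2\theta'$ are the means of the corresponding squared distances over orthonormal bases of $\Ycal_k$ and $\Ycal_{k'}$. Both spaces have dimension $(1+o(1))D_M$. Summing over $j<J$ and using \eqref{eq:count},
\[
2F(Z)\ge(1-o(1))\,D_M\sum_{j<J}\frac{2r^{2j+1}}{1+r^{2j+1}} .
\]
The omitted terms of $\Theta(r)$ sum to at most $2\varepsilon\Theta(r)$, and $\varepsilon$ is arbitrary.
\end{proof}

On the circle nothing is lost in this argument.

\begin{corollary}[Circle]\label{cor:circle}
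On $\Sph^1$ we have $F_*\sim2\Theta(r)$ throughout the regime \eqref{eq:regime}, and equispaced landmarks attain this asymptotically. For fixed $\ell$, $F_*\sim1/(\ell^2M)$.
\end{corollary}
\begin{proof}
By the aliasing formula \cite[\S4.5]{Schreiber}, the principal angles at $s=2M+1$ equispaced points satisfy $\tan^2\theta_k=\sum_{l\ne0}\beta_{|k+ls|}/\beta_{|k|}$ for $|k|\le M$. For $|k|=M-j$ the numerator is $\beta_{M+1+j}(1+O(r^{2(M-j)}))$. By Lemma~\ref{lem:cut}, $\tan^2\theta_k\sim r^{2j+1}$ for $j<J$, and $\tan^2\theta_k\le Cr^{j+1}$ for all $j$. The terms with $j\ge J$ thus contribute $O(\sqrt\varepsilon\,\Theta(r))$, and the others match Theorem~\ref{thm:lower}.
\end{proof}

\section{Comparison with Volume Sampling}\label{sec:vs}

Volume sampling draws $Z$ with density proportional to $\det[K(z_j,z_l)]$ with respect to $\mu^{\otimes s}$. Let $I$ be a random set of $s$ indices with probability proportional to $\prod_{i\in I}\lambda_i$. The formula of \cite[\S4.1]{BBC} states that $\Ex\dist_\Hcal(\psi_i,U_Z)^2=\mathbb P(i\notin I)$. Evaluating it produces the same function $\Theta$, with $\sqrt r$ in place of $r$.

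\begin{proposition}[Volume sampling]\label{prop:vs}
For $d\ge2$, in the regime \eqref{eq:regime}, volume sampling gives $\Ex F\sim D_M\Theta(\sqrt r)$.
\end{proposition}
\begin{proof}
Put $V=D_M\Theta(\sqrt r)$, so $V\ge c\sqrt M$. Select each index $i$ independently with odds $\lambda_i/y$. Let $X$ count the omitted indices $i\le s$ and $X'$ the selected indices $i>s$. Then $\Ex F=\Ex[X\mid X=X']$ for every $y>0$.

At $y=\sqrt{\beta_M\beta_{M+1}}$, consider the odds of omission in degree $M-j$ and of selection in degree $M+1+j$. By Lemma~\ref{lem:cut} they are asymptotic to $r^{j+1/2}$ for $j<J$, and at most $r^{j/3+1/2}$ for all $j$. Also $D_{M+1+j}\le CD_M(1+j/M)^{d-1}\le CD_Mr^{-j/6}$. Letting $\varepsilon\to0$ gives $\Ex X\sim\Ex X'\sim V$. Since $\Ex X$ increases and $\Ex X'$ decreases with $y$, we may change $y$ so that $\Ex X=\Ex X'\sim V$.

The number of selected indices now has mean $s$ and variance $O(V)$. A sum of independent Bernoulli variables with integer mean has that mean as a mode \cite{Darroch}, and this passes to summable sequences by truncation. Chebyshev's inequality therefore gives $\mathbb P(X=X')\ge cV^{-1/2}$. By Cauchy--Schwarz, $|\Ex F-\Ex X|\le(\operatorname{Var}X/\mathbb P(X=X'))^{1/2}=O(V^{3/4})$.
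\end{proof}

For narrow kernels $r\to1$ and $\log(1/r)\sim\ell^2M$, so the two bounds differ by a factor of two.

\begin{corollary}[Narrow kernels]\label{cor:narrow}
If $d\ge2$, $\ell M\to\infty$ and $\ell^2M\to0$, then
\[
\log2-o(1)\ \le\ \frac{(d-1)!\,\ell^2}{M^{d-2}}\,F_*\ \le\ 2\log2+o(1).
\]
\end{corollary}

For fixed $\ell$ on $\Sph^2$, however, the lower bound tends to $\ell^{-2}$, whereas volume sampling gives $\Ex F\sim\sqrt{2M}/\ell$. The next section shows that the lower bound is the correct one.

\section{Results on the Sphere}\label{sec:sphere}

\begin{theorem}[The limit on the sphere]\label{thm:main}
On $\Sph^2$ with $s=(M+1)^2$, for every fixed $\ell>0$,
\[
\boxed{\ \lim_{M\to\infty}F_*=\ell^{-2}.\ }
\]
More precisely, there are sets $Z_M$ of $s$ points, independent of $\ell$, with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\ell=O(1)$ and $\ell\ge M^{-1/11}$, then $F(Z_M)\sim F_*\sim\ell^{-2}$.
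\item For fixed $\ell$, the largest principal angle tends to zero: $\|\Pi_{Z_M}-Q_s\|_{\rm op}\to0$.
\item The set $Z_M$ misses a cap of radius $cs^{-1/5}$, so its mesh ratio is at least $cs^{3/10}$.
\end{enumerate}
\end{theorem}

From now on $d=2$, and $n=M+1$ is large.

\subsection{Landmarks from an Arrangement of Circles}\label{sec:circles}

We divide $n$ circles into $B=\lfloor n^{2/5}\rfloor$ rings. Put
\[
a_b=\lfloor n(b/B)^{5/2}\rfloor,\quad a_{2B-b}=2n-a_b\quad(0\le b\le B),\qquad \Gamma(a)=-\tfrac12\log\binom{2n}a,
\]
and for $1\le b\le2B$ define
\[
N_b=a_b-a_{b-1},\qquad \log\rho_b=\frac{\Gamma(a_b)-\Gamma(a_{b-1})}{N_b},\qquad \vartheta_b=2\arctan\rho_b .
\]
The $\rho_b$ increase, and $\rho_{2B+1-b}=1/\rho_b$. Write $\sigma(t)=|t|/(1+|t|^2)$ and $\sigma_b=\sigma(\rho_b)$. The offsets are $\delta_b=0$ for $b\le\log n$ and $\delta_b=(\sigma_b-\sigma_{b-1})/N_b$ for $\log n<b\le B$, and we set $\kappa_b=\arcsin\delta_b$. For $1\le b\le B$ we have (see Appendix~\ref{app:prelim})
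\begin{equation}\label{eq:sizes}
N_b\asymp b^{3/2},\qquad \rho_b\asymp\sigma_b\asymp(b/B)^{5/4},\qquad \log\frac{\rho_{b+1}}{\rho_b}\asymp\frac1b,\qquad 0\le N_b\delta_b\le\frac{C\sigma_b}b .
\end{equation}

Let $x_\pm=x_1\pm\ii x_2$, and let $\eta$ be a homogenizing variable, equal to $1$ on the sphere. For $b\le B$ and $\omega^{N_b}=1$ define
\begin{align*}
l_{b,\omega}(x,\eta)&=(1-\rho_b^2)x_3+\rho_b(\omega^{-1}x_++\omega x_-)+(1+\rho_b^2)\delta_b\,\eta,\\
q_{b,\omega}(x,\eta)&=\rho_b\big(\rho_bx_3-\omega x_--(\cos\kappa_b+\rho_b\delta_b)\,\eta\big).
\end{align*}
The real form $l_{b,\omega}$ cuts out the circle of angular radius $\pi/2+\kappa_b$ whose center has colatitude $\vartheta_b$ and longitude $\arg\omega$. The form $q_{b,\omega}$ vanishes at the highest point of this circle, where $x_3=\sin(\vartheta_b-\kappa_b)$ and $x_+=-\omega\cos(\vartheta_b-\kappa_b)$.

Any two of these $n$ circles cross at two points. Indeed, if their centers are at distance $\phi$, the condition is $|\kappa_b-\kappa_{b'}|<\phi<\pi-\kappa_b-\kappa_{b'}$. We have $\phi>0$ and $|\vartheta_b-\vartheta_{b'}|\le\phi\le\vartheta_b+\vartheta_{b'}$. By \eqref{eq:sizes}, each $\kappa_b$ is negligible compared with the gaps next to $\vartheta_b$, including the gap between $\vartheta_B$ and $\vartheta_{B+1}=\pi-\vartheta_B$. So the condition holds. Moreover, all circles stay at distance at least $\pi/2-\vartheta_B\ge cn^{-2/5}$ from the north pole.

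Perturb the planes slightly so that no three circles share a point. The set $Z_M$ consists of the $n(n-1)$ crossings together with one further point on each circle, close to its highest point. Thus $|Z_M|=n^2=s$. Each circle carries $2n-1$ landmarks, so an element of $\Pcal_{n-1}$ that vanishes on $Z_M$ vanishes on every circle. It is then divisible on the sphere by all $n$ linear equations, and hence is zero. So $Z_M$ is unisolvent. Let $\Lcal_j:\Ycal_n\to\Ycal_{n-j}$, for $j\ge1$, be the components of its interpolation operator.

\begin{proposition}[Aliasing of the first neglected degree]\label{prop:alias}
If the perturbation is small enough, then in the norms of $L^2(\mu)$,
\[
\|\Lcal_1\|_{HS}\le\sqrt{2n+1}+Cn^{2/5}\log^2n,\qquad \|\Lcal_1\|_{\rm op}\le Cn^{2/5}\log^2n,\qquad \sum_{j\ge1}n^{-j/5}\|\Lcal_j\|_{HS}^2\le Cn .
\]
\end{proposition}

\subsection{The Vanishing Polynomials}

To prove Proposition~\ref{prop:alias} we write down $2n+1$ forms of degree $n$ that vanish at the landmarks. Let
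\[
G=\sqrt{2n+1}\,e^{-\Gamma(n)}\prod_{b,\omega}l_{b,\omega},\qquad \nu_b(a)=e^{\Gamma(a_b)-\Gamma(a)}\rho_b^{\,a-a_b}.
\]
Every index $0\le a<n$ can be written uniquely as $a=a_b-p$ with $1\le p\le N_b$, and we then say that $a$ belongs to ring $b$. Define
\[
f_a=\frac{\nu_b(a)}{N_b}\sum_{\omega^{N_b}=1}\omega^{-p}\,q_{b,\omega}\,\frac G{l_{b,\omega}},\qquad f_n=G,\qquad f_{2n-a}=\overline{f_a},
\]
where the bar conjugates the coefficients. Equivalently, $f_{2n-a}$ is obtained from $f_a$ by exchanging $x_+$ and $x_-$.

We read off harmonic components by the classical device of restricting to the cone $x\cdot x=0$. For $t\in\mathbb C\setminus\{0\}$ let $\zeta(t)$ be the point with $(x_+,x_-,x_3)=\sigma(t)\,(t,-1/t,1)$. Let $\varpi$ be the probability measure with density $\pi^{-1}(1+|t|^2)^{-2}$. The functions
\[
E_a(t)=\sqrt{2n+1}\,e^{-\Gamma(a)}\sigma(t)^n\,t^{a-n},\qquad0\le a\le2n,
\]
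are orthonormal in $L^2(\varpi)$, and they span the restrictions of the forms of degree $n$.

\begin{lemma}[Harmonic components]\label{lem:cone}
Let $f(x,\eta)$ be a form of degree $n$, and write $f(\cdot,1)=\sum_{k\le n}Y_k$ on $\Sph^2$ with $Y_k\in\Ycal_k$. Put $c_k=4^k/\binom{2k}k$. Then
\[
\|Y_n\|^2=c_n\int|f(\zeta(t),0)|^2d\varpi,\qquad \|Y_{n-1}\|^2=c_{n-1}\int|\partial_\eta f(\zeta(t),0)|^2d\varpi,
\]
and for $0<\epsilon_0<1$,
\[
\sum_k\epsilon_0^{\,n-k}\|Y_k\|^2\le c_n\int\sup_{|\epsilon|=|\eta|^2=\epsilon_0}\big|f\big(\zeta(t)+\epsilon\overline{\zeta(t)},\eta\big)\big|^2d\varpi .
\]
\end{lemma}
\begin{proof}
Extend each $Y_k$ as a harmonic form. Then $f\equiv\sum_k\eta^{n-k}Y_k(x)$ modulo $x\cdot x-\eta^2$, so on the cone $f(\cdot,0)=Y_n$ and $\partial_\eta f(\cdot,0)=Y_{n-1}$. If $t$ has law $\varpi$ and $\phi$ is a uniform angle, then $\zeta=e^{\ii\phi}\zeta(t)$ is uniform on the $SO(3)$-orbit of $(1,\ii,0)/2$. Schur's lemma gives $\|Y_k\|^2=c_k\Ex|Y_k(\zeta)|^2$, where the constant is computed from $Y_k=x_+^k$. This proves the identities.

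The point $x=\zeta+\epsilon_0\bar\zeta$ satisfies $x\cdot x=\epsilon_0$. By Schur orthogonality, $\Ex|f(x,\sqrt{\epsilon_0})|^2=\sum_k\epsilon_0^{\,n-k}\Ex|Y_k(x)|^2$. Extracting the coefficient of $e^{\ii k\phi}$ shows that $\Ex|Y_k(x)|^2\ge\Ex|Y_k(\zeta)|^2$. Finally $c_k\le c_n$, and homogeneity moves the phase $\phi$ into $\epsilon$ and $\eta$.
\end{proof}

The required estimates are collected in the next lemma, which is proved in Appendix~\ref{app:rings}. Let $\Dcal=\{(\epsilon,\eta)\in\mathbb C^2:|\epsilon|\le n^{-1/5},\ |\eta|\le1/\log n\}$. Let $S,S':\mathbb C^{2n+1}\to L^2(\varpi)$ send the $a$-th unit vector to $f_a(\zeta(t),0)$ and to $\partial_\eta f_a(\zeta(t),0)$, respectively.

\begin{lemma}[Ring estimates]\label{lem:rings}
For the unperturbed circles the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\sum_{a=0}^{2n}\int\sup_\Dcal|f_a(\zeta(t)+\epsilon\overline{\zeta(t)},\eta)|^2d\varpi\le Cn$.
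\item There are an isometry $W$ onto $\Span\{E_a\}$ and a partial isometry $W'$ such that
\[
\|S-W\|_{HS}+\|S'-W'\|_{HS}\le Cn^{2/5}\log^2n .
\]
\item $\|Sy\|\ge c|y|$ for all $y\in\mathbb C^{2n+1}$.
\end{enumerate}
\end{lemma}

Part (b) explains the parameters. An exponent greater than $2$ in the definition of $a_b$ decouples the rings, and an exponent less than $3$ makes $\nu_b$ nearly symmetric on each ring. The offsets $\delta_b$ cancel a second alias, as large as the first, which great circles would produce.

\begin{proof}[Proof of Proposition~\ref{prop:alias}]
By (c), $S$ is a bijection onto $\Span\{E_a\}$ with $\|S^{-1}\|_{\rm op}\le C$. So each $Y\in\Ycal_n$ is the top component of a unique $f\in\Span\{f_a\}$. Let $\Lcal^0_jY$ be the component of $Y-f$ in $\Ycal_{n-j}$. By Lemma~\ref{lem:cone}, $\Lcal^0_1$ has the same singular values as $\sqrt{c_{n-1}/c_n}\,S'S^{-1}$, and
\[
S'S^{-1}=W'W^{-1}+(S'-W')S^{-1}+W'W^{-1}(W-S)S^{-1}.
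\]
The first two bounds for $\Lcal_1^0$ now follow from (b). The third bound follows from (a), (c) and Lemma~\ref{lem:cone} with $\epsilon_0=n^{-1/5}$.

When the planes and the extra points are perturbed, adjust the coefficient of $\eta$ in each $q_{b,\omega}$ so that it vanishes at the new extra point. The forms $f_a$, and hence the operators $\Lcal_j^0$, vary continuously. The perturbed $f_a$ vanish on $Z_M$, so $Y-f$ is the interpolant of $Y$ and the perturbed operators are the $\Lcal_j$. The bounds persist with a larger $C$.
\end{proof}

\subsection{The Higher Degrees}

It remains to control the aliasing of degrees above $n$, which we do by multiplying with one coordinate at a time.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Give $\Pcal_M$ the norm $\|\sum_kY_k\|_*^2=\sum_kn^{-3(M-k)/5}\|Y_k\|^2$. By \eqref{eq:amos}, $r_k\le\alpha/(2k+1)$. Hence $\beta_M/\beta_k\le\alpha^{M-k}k!/M!\le(e\alpha/M)^{M-k}$ for $k\le M$. As $\alpha\le M^{2/11}$, we get $\beta_M\|g\|_\Hcal^2\le\|g\|_*^2$ on $\Pcal_M$.

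For $k\ge n$ let $h_k$ be the Hilbert--Schmidt norm of $\Lcal:(\Ycal_k,\|\cdot\|)\to(\Pcal_M,\|\cdot\|_*)$, and put $H=n^{2/5}\log^2n$. Proposition~\ref{prop:alias} gives $\sum_{j\ge2}n^{-3(j-1)/5}\|\Lcal_j\|_{HS}^2\le Cn^{4/5}$. Thus $h_n^2\le(2+o(1))n$, and the operator norm of the same map is at most $CH$.

Define $X_ig=\Lcal(x_ig)$ for $g\in\Pcal_M$. The part of $x_ig$ in $\Pcal_M$ has $*$-norm at most $2n^{3/10}\|g\|_*$, and the part in $\Ycal_n$ has $L^2$ norm at most $\|g\|_*$. So $X_i$ has norm at most $CH$ on $(\Pcal_M,\|\cdot\|_*)$. For $Y\in\Ycal_{k+1}$, Euler's identity gives
\[
\Lcal Y=\frac1{k+1}\sum_{i=1}^3X_i\,\Lcal(\partial_iY),\qquad\text{where}\quad\partial_iY\in\Ycal_k,\quad\sum_i\|\partial_iY\|^2=(k+1)(2k+3)\|Y\|^2 .
\]
Therefore $h_{k+1}\le CHh_k$. Since $rH^2\to0$, inequality \eqref{eq:tangent} yields
\[
F(Z_M)\le\sum_{k\ge n}\frac{\beta_k}{\beta_M}\,h_k^2\le rh_n^2\sum_{j\ge0}(CrH^2)^j\le(1+o(1))\,\alpha .
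\]
Theorem~\ref{thm:lower} gives $F_*\ge(1-o(1))\alpha$, which proves (i). For fixed $\ell$, the terms with $k>n$ in this sum total $o(1)$, and the restriction of $\Lcal$ to $\Ycal_n$ has squared operator norm at most $CrH^2=o(1)$ in $\Hcal$. So (ii) follows from \eqref{eq:tangent}. The empty cap in (iii) was found in Section~\ref{sec:circles}, and any $s$ points have minimum separation $O(s^{-1/2})$.
\end{proof}

\begin{remark}[Scope]
Part (iii) concerns asymptotically optimal sets, and it does not say that exact minimizers are uneven. The construction is asymptotic, and we make no claim about it for small $s$. For $d\ge3$ and fixed $\ell$, our bounds place $F_*$ between constant multiples of $M^{d-2}$ and $M^{d-3/2}$, and we do not know the true order. The exact constant in Corollary~\ref{cor:narrow} also remains undetermined.
\end{remark}

\begin{thebibliography}{99}
\bibitem{Schreiber} J.~Schreiber. Spectral landmarks: alignment of landmark kernel translates with the leading eigenfunctions of a kernel operator. arXiv:2611.20336, 2026.
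\bibitem{WangZhang} R.~Wang and H.~Zhang. Optimal sampling points in reproducing kernel Hilbert spaces. arXiv:1207.5871, 2012.
\bibitem{HNT} N.~Hegemann, A.~Nouy and P.~Trunschke. Sample-based almost-sure quasi-optimal approximation in reproducing kernel Hilbert spaces. arXiv:2407.06674, 2024.
\bibitem{DGS} P.~Delsarte, J.~M.~Goethals and J.~J.~Seidel. Spherical codes and designs. \emph{Geom. Dedicata} 6:363--388, 1977.
\bibitem{BD} E.~Bannai and R.~M.~Damerell. Tight spherical designs, I. \emph{J. Math. Soc. Japan} 31:199--207, 1979.
\bibitem{BBC} A.~Belhadji, R.~Bardenet and P.~Chainais. Kernel interpolation with continuous volume sampling. \emph{ICML}, 2020. arXiv:2002.09677.
\bibitem{ChungYao} K.~C.~Chung and T.~H.~Yao. On lattices admitting unique Lagrange interpolations. \emph{SIAM J. Numer. Anal.} 14:735--743, 1977.
\bibitem{CFX} W.~zu Castell, N.~La\'in Fern\'andez and Y.~Xu. Polynomial interpolation on the unit sphere II. arXiv:math/0407448, 2004.
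\bibitem{BEMO} C.~Beltr\'an, U.~Etayo, J.~Marzo and J.~Ortega-Cerd\`a. A sequence of polynomials with optimal condition number. \emph{J. Amer. Math. Soc.} 34:219--244, 2021.
\bibitem{Amos} D.~E.~Amos. Computation of modified Bessel functions and their ratios. \emph{Math. Comp.} 28:239--251, 1974.
\bibitem{Darroch} J.~N.~Darroch. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.} 35:1317--1321, 1964.
\end{thebibliography}

\appendix

\section{Proof of the ring estimates}\label{app:rings}

\subsection{Sizes and weights}\label{app:prelim}

The increments of $\Gamma$ are $\gamma(a)=\Gamma(a)-\Gamma(a-1)=\frac12\log\frac a{2n+1-a}$. As a function of a real variable, $\gamma$ is increasing, with $\gamma'(a)\asymp1/a$ and $|\gamma''(a)|\le C/a^2$ for $1\le a\le3n/2$. The number $\log\rho_b$ is the mean of $\gamma$ over the integers in $(a_{b-1},a_b]$. For $b\le B$ we have $a_b\asymp b^{5/2}$ and $N_b\asymp b^{3/2}$, so Taylor's formula gives
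\begin{equation}\label{eq:node}
\log\rho_b=\gamma(\tilde a_b),\qquad \tilde a_b\in[a_{b-1}+1,a_b],\qquad \tilde a_b=\tfrac12(a_{b-1}+a_b)+O(b^{1/2}).
\end{equation}
The estimates \eqref{eq:sizes} follow. Also $N_{b'}|\log(\rho_{b'}/\rho_b)|\ge c$ whenever $b'\ne b$, and for each fixed $c_0>0$,
\begin{equation}\label{eq:sum}
\sup_t\sum_{b=1}^{2B}\exp\Big(-c_0N_b\min\big(1,\big|\log(|t|/\rho_b)\big|\big)\Big)\le C .
\end{equation}
To see \eqref{eq:sum}, put $\bar b=\min(b,2B+1-b)$, and suppose that $k$ complete gaps between consecutive radii separate $\rho_b$ from $|t|$. The first $\min(k,\bar b)$ of them have logarithmic length at least $c/\bar b$. So the $b$-th term is at most $e^{-ck}+e^{-c\bar b}$.

The function $\log\nu_b$ is concave and vanishes at $a_{b-1}$ and $a_b$. For $a=a_b-p$ in ring $b$, define its \emph{depth} $j=\min(p,N_b-p)$ and its \emph{reflection} $a'=a_{b-1}+p$. On the ring, $\gamma$ oscillates by $O(1/b)$ and the third differences of $\Gamma$ are $O(b^{-5})$. Hence
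\begin{equation}\label{eq:nu}
0\le\log\nu_b(a)\le C_1j/b,\qquad|\log\nu_b(a)-\log\nu_b(a')|\le CN_b^3b^{-5}\le Cb^{-1/2}.
\end{equation}

Finally, let $\Acal_k=\{\rho_k\le|t|<\rho_{k+1}\}$ for $0\le k\le2B$, where $\rho_0=0$ and $\rho_{2B+1}=\infty$. Since $E_{a_{b-1}}=E_{a_b}(\rho_b/t)^{N_b}$, the function $\Omega=\max_k|E_{a_k}|$ equals $|E_{a_k}|$ on $\Acal_k$. In particular $\int_{\Acal_k}\Omega^2d\varpi\le1$.

\subsection{Factorization of one ring}

All forms are now evaluated at $x=\zeta(t)+\epsilon\overline{\zeta(t)}$ with $(\epsilon,\eta)\in\Dcal$, so that
\[
(x_+,x_-,x_3)=\sigma(t)\,\big(t(1-\epsilon|t|^{-2}),\ -t^{-1}(1-\epsilon|t|^2),\ 1+\epsilon\big).
\]
Fix $b\le B$, write $\rho=\rho_b$ and $N=N_b$, and regard $l_{b,\omega}$ and $q_{b,\omega}$ as Laurent polynomials in $\omega$. Call $t$ \emph{near} if $e^{-3}\rho\le|t|\le e^3/\rho$, and \emph{far} otherwise.

For near $t$ we have $\rho\le C\sigma(t)$, and
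\begin{equation}\label{eq:factor}
l_{b,\omega}=\sigma(t)\,\tau\,(1-\xi\omega)(1-\xi'/\omega),\qquad \xi=\frac{\rho(1-\epsilon|t|^2)}{\tau t},\qquad \xi'=-\frac{\rho t(1-\epsilon|t|^{-2})}\tau .
\end{equation}
Here $\tau=1+o(1)$ is a root of
\[
\tau^2-\Big((1-\rho^2)(1+\epsilon)+\frac{(1+\rho^2)\delta_b\eta}{\sigma(t)}\Big)\tau-\rho^2\Big((1+\epsilon)^2-\frac\epsilon{\sigma(t)^2}\Big)=0,
\]
and the other root is $\tau\xi\xi'=-\rho^2+o(1)$. By \eqref{eq:sizes}, $\tau=\tau^0+O(|\eta|/(bN))$, where
\begin{equation}\label{eq:tau}
2\tau^0=(1-\rho^2)(1+\epsilon)+(1+\rho^2)\sqrt{(1+\epsilon)^2-4\epsilon\,\sigma(\rho)^2/\sigma(t)^2}.
\end{equation}
At $|t|=\rho$ this gives $\tau^0=1-\epsilon|t|^2$ exactly. With $v=\log(|t|/\rho)$, the mean value theorem therefore yields
\begin{equation}\label{eq:roots}
-\log|\xi|=v\,(1+O(|\epsilon|))+O\big(|\eta|/(bN)\big)\quad\text{if }|v|\le3,
\end{equation}
while $|\xi|\le e^{-2}$ if $v\ge3$. The same statements hold for $\xi'$, with $-\log(\rho|t|)$ in place of $v$.

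Partial fractions give
\[
\frac{q_{b,\omega}}{l_{b,\omega}}=(1+A)\frac{\xi\omega}{1-\xi\omega}+\frac A{1-\xi'/\omega},\qquad A=\frac{\rho^2(1+\epsilon)-\rho(\cos\kappa_b+\rho\delta_b)\eta/\sigma(t)+\tau\xi\xi'}{\tau(1-\xi\xi')}=O(1).
\]
Summing over the roots of unity, we obtain $f_a=f_a^{(1)}+f_a^{(2)}$ for $a=a_b-p$, where
\begin{equation}\label{eq:split}
f_a^{(1)}=\nu_b(a)\,(1+A)\,G\,\frac{\xi^p}{1-\xi^N},\qquad f_a^{(2)}=\nu_b(a)\,A\,G\,\frac{(\xi')^{N-p}}{1-(\xi')^N}.
\end{equation}
The denominators cancel against $\prod_\omega l_{b,\omega}=(\sigma(t)\tau)^N(1-\xi^N)(1-(\xi')^N)$. When $\epsilon=0$, these formulas hold for every $t$ provided $\eta$ is small enough, and at $\eta=0$ they give
\begin{equation}\label{eq:deriv}
\tau=1,\qquad A=0,\qquad\partial_\eta\tau=\delta_b/\sigma(t),\qquad\partial_\eta A=-\sigma_b\cos\kappa_b/\sigma(t).
\end{equation}

For far $t$, say $|t|<e^{-3}\rho$, we have $|x_-|\ge1/2$ and
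\[
l_{b,\omega}=\rho x_-\omega\,(1+u_1\omega^{-1}+u_2\omega^{-2}),\qquad|u_1|\le e^{-3}+o(1),\quad|u_2|\le e^{-6}+o(1).
\]
Thus both zeros lie in $|\omega|<e^{-1}$, and $q_{b,\omega}/l_{b,\omega}=O(1)$ for $e^{-1}\le|\omega|\le e$. The case $|t|>e^3/\rho$ is symmetric. Cauchy's estimates for the Laurent coefficients give
\begin{equation}\label{eq:far}
|f_a|\le C\nu_b(a)\,e^{-j}\,|G| .
\end{equation}
For far $t$ we set $f_a^{(1)}=f_a$ and $f_a^{(2)}=0$.

\subsection{The product of all rings}

Let $\mathfrak m_b$ be the Mahler measure of $l_{b,\omega}$, that is, the geometric mean of $|l_{b,\omega}|$ over $|\omega|=1$. Put $\mathfrak M=\sqrt{2n+1}\,e^{-\Gamma(n)}\prod_b\mathfrak m_b^{N_b}$. At $\epsilon=\eta=0$ we have $\mathfrak M=\Omega$. We claim that
\begin{equation}\label{eq:mahler}
\mathfrak M\le C\,\Omega\quad\text{on }\Dcal .
\end{equation}
By symmetry assume $|t|\le1$. In the near case $\mathfrak m_b=\sigma(t)|\tau|\max(1,|\xi|)\max(1,|\xi'|)$, and in the far case $\mathfrak m_b=\rho_b|x_-|$. Setting $\eta=0$ therefore changes $\log\mathfrak M$ by $O(\sum_b|\eta|/b)=O(1)$.

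Let $\eta=0$. For any radius $\rho\in(0,1)$ put $a=2n\rho^2/(1+\rho^2)$, and let $\Lambda(a)$ be the logarithm of the Mahler measure at $\epsilon$ minus its logarithm at $\epsilon=0$. Let $a_*$ correspond to $\rho=|t|$. By \eqref{eq:roots}, $\Lambda=\log|\tau^0|$ on $[0,a_*]$, and $\Lambda=\log|1-\epsilon|t|^2|$ is constant on $[a_*,n]$. So $\Lambda$ is continuous, and \eqref{eq:tau} gives $|\Lambda^{(k)}|\le C|\epsilon|a_*^{-k}$ on $[0,a_*]$ for $k=0,1,2$.

Moreover $\int_0^n\Lambda=0$. Indeed, $a/n=1-\cos(2\arctan\rho)$, so the mean of $\Lambda$ is the mean of $\log|1+\epsilon\,\overline{e\cdot\zeta(t)}/(e\cdot\zeta(t))|$ over unit vectors $e$. This vanishes because $\arg(e\cdot\zeta(t))$ is uniformly distributed.

Consequently $\log(\mathfrak M/\Omega)=\sum_bN_b\Lambda\big(\frac{2n}{2n+1}\tilde a_b\big)$ is the error of a quadrature rule on the cells $[a_{b-1},a_b]$. By \eqref{eq:node}, each node lies in its cell, within $O(b^{1/2})$ of the midpoint. Cells to the right of $a_*$ contribute no error. The cell containing $a_*$ contributes $O(|\epsilon|b^{1/2})$. A cell to the left contributes at most
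\[
C|\epsilon|N_b\big(b^{1/2}/a_*+N_b^2/a_*^2\big)\le C|\epsilon|B^{1/2}N_b/a_* .
\]
The total is $O(|\epsilon|B^{1/2})=O(1)$, which proves \eqref{eq:mahler}.

The ratio $|G|/\mathfrak M$ is a product of $2B$ factors $|1-\omega_0^{\pm N_b}|$, one for each zero $\omega_0$ of each $l_{b,\omega}$, with the sign chosen so that $|\omega_0^{\pm N_b}|\le1$. By \eqref{eq:sum} and the location of the zeros, every partial product of these factors is bounded. Hence $|G|\le C\Omega$, and for near $t$,
\begin{equation}\label{eq:pointwise}
|f_a^{(1)}|\le C\nu_b(a)\,\Omega\min\big(|\xi|^p,|\xi|^{p-N}\big),\qquad|f_a^{(2)}|\le C\nu_b(a)\,\Omega\min\big(|\xi'|^{N-p},|\xi'|^{-p}\big).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:rings}(a)}

Let $a=a_b-p$ have depth $j$, and put $d_k=\dist(k,\{b-1,b\})$. We show that
\begin{equation}\label{eq:decay}
\int_{\Acal_k}\sup_\Dcal|f_a^{(1)}|^2d\varpi\le Ce^{-cjd_k/B},\qquad\int_{\Acal_{2B-k}}\sup_\Dcal|f_a^{(2)}|^2d\varpi\le Ce^{-cjd_k/B}.
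\end{equation}
The second estimate is proved like the first after replacing $t$ by $-1/t$ and $p$ by $N-p$, because $\nu_b(a)\le C\nu_b(a')$.

If $b\le4C_1$, then $j=O(1)$ and the claim follows from $|f_a^{(1)}|\le C\Omega$. So let $b>4C_1$, and note that $\min(|v|,1)\ge cd_k/B$ on $\Acal_k$. For far $t$, \eqref{eq:nu} and \eqref{eq:far} give $|f_a^{(1)}|\le C\Omega e^{-j/2}$. For near $t$ with $|v|\ge4C_1/b$, \eqref{eq:nu}, \eqref{eq:roots} and \eqref{eq:pointwise} give $|f_a^{(1)}|\le C\Omega e^{-j\min(|v|,1)/4}$. Both bounds suffice.

There remains the range $|v|<4C_1/b$, where $d_k=O(1)$. Here $N|\epsilon v|=O(1)$, so
\begin{equation}\label{eq:model}
|f_a^{(1)}|\le C\nu_b(a)\,\Omega\min\big(e^{-pv},e^{(N-p)v}\big).
\end{equation}
For $k\ge b$ and $k\le b-1$ respectively, we have the identities
\begin{equation}\label{eq:shift}
\begin{aligned}
\nu_b(a)|E_{a_k}|e^{-pv}&=|E_{a_k-p}|\exp\Big(-\sum_{l=0}^{p-1}\big(\gamma(a_k-l)-\gamma(a_b-l)\big)\Big),\\
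\nu_b(a)|E_{a_k}|e^{(N-p)v}&=|E_{a_k+N-p}|\exp\Big(-\sum_{l=1}^{N-p}\big(\gamma(a_{b-1}+l)-\gamma(a_k+l)\big)\Big).
\end{aligned}
\end{equation}
If $d_k\ge1$, each summand is at least $c/B$, and there are at least $j$ of them. Since every $E_a$ has norm one, \eqref{eq:decay} follows. The function $|E_a|$ is bounded everywhere by the right side of \eqref{eq:model}, so the same argument shows that it also satisfies the first estimate in \eqref{eq:decay}.

Summing over $k$ gives
\begin{equation}\label{eq:total}
\int\sup_\Dcal|f_a|^2d\varpi\le C\Big(1+\frac B{j+1}\Big),\qquad\int\sup_\Dcal|G|^2d\varpi\le CB .
\end{equation}
The indices $a>n$ are covered by the symmetry $t\mapsto-1/t$. The sum over all $a$ is $O(n+B^2\log n)=O(n)$. \qed

\subsection{Proof of Lemma~\ref{lem:rings}(b)}

Now $\epsilon=0$. Factoring out the dominant term of each ring in \eqref{eq:split} gives
\begin{equation}\label{eq:main}
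f_a^{(1)}=(-1)^{B-b}\,E_a\,h\prod_{\substack{1\le b'\le2B\\b'\ne b}}(1-\chi_{b'}),\qquad h=(1+A)\,\tau_b^{N_b-p}\prod_{b'<b}\tau_{b'}^{N_{b'}},
\end{equation}
where subscripts on $\tau,\xi,\xi'$ indicate the ring. Here $\chi_{b'}=\xi_{b'}^{N_{b'}}$ for $b'<b$, $\chi_{b'}=\xi_{b'}^{-N_{b'}}$ for $b<b'\le B$, and $\chi_{2B+1-b'}=(\xi'_{b'})^{N_{b'}}$ for $b'\le B$. From here on, all functions and derivatives are evaluated at $\eta=0$. There $f_a=f_a^{(1)}$ and $h=1$, and $\chi_{b'}$ equals $(\rho_{b'}/t)^{N_{b'}}$ for $b'<b$ and $\pm(t/\rho_{b'})^{N_{b'}}$ for $b'>b$.

Call $a<n$, and likewise $2n-a$, \emph{interior} if $b<B$ and $j>B\log^2n$. There are $O(B^2\log^2n)$ other indices. By \eqref{eq:total} and Cauchy's estimate in $\eta$, the corresponding columns of $S$ and $S'$ have total squared norm $O(B^2\log^4n)$.

Let $a<n$ be interior, so that $b\ge B^{2/3}$, and put $\Acal=\Acal_{b-1}\cup\Acal_b$. By \eqref{eq:decay} and Cauchy's estimate, the $L^2$ norms of $E_a$, $f_a^{(1)}$ and $\partial_\eta f_a^{(1)}$ outside $\Acal$ are smaller than any power of $1/n$. So is the norm of $\partial_\eta f_a^{(2)}$ outside the image $\Acal'$ of $\Acal$ under $t\mapsto-1/t$. On $\Acal\cup\Acal'$ we have $\sigma(t)=\sigma_b(1+O(1/b))$.

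Let $\Phi$ be the product in \eqref{eq:main}. On $\Acal$ all $|\chi_{b'}|\le1$, and their sum is bounded by \eqref{eq:sum}. Also $|\partial_\eta\chi_{b'}|\le C|\chi_{b'}|$ by \eqref{eq:deriv}, because $N_{b'}\delta_{b'}\le C/B\le C\sigma_b$ for every ring. Thus $|\Phi-1|+|\partial_\eta\Phi|\le C\sum_{b'\ne b}|\chi_{b'}|$ on $\Acal$. We divide this sum into three parts.
\begin{itemize}[leftmargin=*]
\item For $b'=b\pm1$, \eqref{eq:shift} gives $\|E_a\chi_{b'}\|_{L^2(\varpi)}\le e^{-cj/B}$.
\item For $\bar b'\le c_1b$ with $c_1$ a small constant, $|\chi_{b'}|\le(C\bar b'/b)^{N_{b'}}$ with base at most $1/2$. These terms sum to $O(1/b)$.
\item Each of the remaining terms is at most $e^{-c\sqrt b}$, and there are at most $2B$ of them.
\end{itemize}
So $E_a(\Phi-1)$ and $E_a\partial_\eta\Phi$ have norm $O(1/b)$ on $\Acal$. Next, \eqref{eq:deriv} gives
\[
\sigma(t)\,\partial_\eta h=-\sigma_b\cos\kappa_b+(N_b-p)\delta_b+\sum_{b'<b}N_{b'}\delta_{b'}=O(\sigma_b/b),
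\]
because the sum telescopes to $\sigma_{b-1}-\sigma_{\lfloor\log n\rfloor}$. This is the cancellation for which the offsets were chosen. We conclude that, in $L^2(\varpi)$,
\[
f_a=\pm E_a+O(1/b),\qquad\partial_\eta f_a^{(1)}=O(1/b).
\]
On $\Acal'$, equations \eqref{eq:split} and \eqref{eq:deriv} give
\[
\partial_\eta f_a^{(2)}(\zeta(t),0)=-\frac{\sigma_b\cos\kappa_b}{\sigma(t)}\,\frac{\nu_b(a)}{\nu_b(a')}\,f_{a'}(\zeta(-1/t),0).
\]
The index $a'$ is also interior, and $E_{a'}(-1/t)=\pm E_{2n-a'}(t)$. By \eqref{eq:nu},
\[
\partial_\eta f_a=\pm E_{2n-a'}+O(b^{-1/2})\quad\text{in }L^2(\varpi).
\]
By symmetry, $f_{2n-a}$ and $\partial_\eta f_{2n-a}$ are equally close to $\pm E_{2n-a}$ and $\pm E_{a'}$.

For interior indices, take these signed functions $E$ as the columns of $W$ and $W'$. For every other index $a$, take $E_a$ and $0$. Then $W$ is an isometry. Since $a\mapsto a'$ is injective on interior indices, $W'$ is a partial isometry. The total squared error is $O(B^2\log^4n+\sum_bN_b/b)=O(n^{4/5}\log^4n)$. \qed

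\subsection{Proof of Lemma~\ref{lem:rings}(c)}

Write $Sy=\sum_au_aE_a$, and fix $b\le B$. At the points $t=\rho_b\omega$ with $\omega^{N_b}=1$, every $f_a$ with $a$ outside ring $b$ vanishes. Also $E_a(t)=\nu_b(a)\omega^{a-a_b}E_{a_b}(t)$ there, for all $a$. So \eqref{eq:main} gives an identity of functions on the $N_b$-th roots of unity,
\begin{equation}\label{eq:nodes}
\sum_{a\in\text{ring }b}y_a\nu_b(a)\,\omega^a=\pm\prod_{b'\ne b}(1-\chi_{b'})^{-1}\sum_{a=0}^{2n}u_a\nu_b(a)\,\omega^a .
\end{equation}
Give these functions the norm in which the $\nu_b(a)\omega^a$, for $a$ in ring $b$, are orthonormal.

We first bound the product as a multiplication operator. Since $\nu_b(a_{b-1})=\nu_b(a_b)$, multiplication by $\omega^{\pm1}$ has norm at most $e^L$, where $L=\max_{a_{b-1}<a\le a_b}|\gamma(a)-\log\rho_b|$. As $b\to\infty$, uniformly in $n$, \eqref{eq:node} shows that $L\sim\frac12N_b\gamma'(a_b)$ and $|\log(\rho_{b\pm1}/\rho_b)|\sim N_b\gamma'(a_b)$. So for $b$ above an absolute constant, multiplication by $\chi_{b'}$ has norm at most $\exp(-\frac13N_{b'}|\log(\rho_{b'}/\rho_b)|)$. For the remaining $b$ the same bound holds in the unweighted norm, which is then uniformly equivalent. These bounds stay away from $1$, and their sum is bounded by \eqref{eq:sum}. Hence the product in \eqref{eq:nodes} has norm at most $C$.

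Outside ring $b$ we have $\nu_b\le1$. Moving $N_b$ steps away from either end of the ring lowers $\log\nu_b$ by at least $cN_b^2/a_b\ge c$. By concavity, the sum of $\nu_b(a)$ over the indices outside the ring in any residue class modulo $N_b$ is bounded. Applying Cauchy--Schwarz to each class in \eqref{eq:nodes} gives
\[
\sum_{a\in\text{ring }b}|y_a|^2\le C\sum_{a\in\text{ring }b}|u_a|^2+C\sum_{a\notin\text{ring }b}\nu_b(a)|u_a|^2 .
\]
Each complete interval $[a_{b'-1},a_{b'}]$ between ring $b$ and $a$ lowers $\log\nu_b(a)$ by $N_{b'}|\log(\rho_{b'}/\rho_b)|\ge c$. So for fixed $a$, the sum of $\nu_b(a)$ over the rings not containing $a$ is bounded. Summing over $b$ yields $\sum_{a<n}|y_a|^2\le C|u|^2$, and the indices $a>n$ follow by symmetry.

It remains to bound $y_n$. On $|t|=1$, the quotient $f_a/G$ contains only negative powers of $t$ when $a<n$, and only positive powers when $a>n$. Hence $y_n$ is the mean of $Sy/G$ over this circle. There $|G|\ge c|E_n|$, by \eqref{eq:sum} and $N_b|\log\rho_b|\ge c$. Also $Sy/E_n=\sum_au_ae^{\Gamma(n)-\Gamma(a)}t^{a-n}$ with $\Gamma(a)\ge\Gamma(n)$. Therefore $|y_n|\le C|u|$. Since $|u|=\|Sy\|$, the proof is complete. \qed

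\end{document}
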